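\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\mrk}{mrk}
\DeclareMathOperator{\blank}{blank}
\DeclareMathOperator{\odd}{odd}
\newcommand{\op}[1]{\mathsf{#1}}

\title{Vertex cover number is the most general robust graph parameter
for efficient greedy and random local search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Greedy and random uphill local search reach a local peak in polynomially many
(expected) steps on Boolean valued constraint graphs of bounded vertex cover number.
Could a more general structural parameter give the same guarantee?
I answer this for every \emph{robust} graph parameter: one that does not grow when a
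vertex is deleted and stays bounded when a vertex is added.
Either algorithm is polynomial at each fixed value of a robust parameter if and only
if that parameter bounds the vertex cover number.
The proof builds binary instances on $n$ variables that fall apart into disjoint
edges when a constant number of variables is deleted.
From a designated initial assignment, greedy local search takes $2^{\Omega(n)}$ steps
on one such family, and random uphill local search takes $n^{\Omega(\log n)}$ steps
with high probability on another.
With six-vertex paths in place of edges, every strict local search that gives equally
good flips equal probability takes $2^{\Omega(n^{1/4})}$ steps with high probability.
\end{abstract}

\section{Introduction}

To a local search algorithm, an optimization problem is a \emph{fitness landscape}:
a function $f:\{0,1\}^n\to\mathbb{Z}$ that is explored by flipping one variable at
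a time.
The \emph{gain} of a flip is the change it makes to $f$, and the flip is
\emph{improving} if its gain is positive.
An assignment without improving flips is a \emph{local peak}.
A \emph{strict local search} makes improving flips until it reaches a local peak,
and the path it takes is an \emph{ascent}.
Finding a local peak is PLS-complete already for quadratic $f$ \citep{JPY,SY}, so we
expect any guarantee of efficiency to need structure in $f$.

The two standard strict local searches are \emph{greedy}, which makes a flip of
largest gain, and \emph{random uphill}, which picks an improving flip uniformly at
random.
They follow \emph{steepest} and \emph{random} ascents.
More generally, I call a strict local search \emph{impartial} if, given the history
so far, any two improving flips of equal gain are equally likely to be chosen.
Random uphill is impartial.
So is greedy with uniformly random tie-breaking, and so is the gain-proportional
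rule used to model biological evolution \citep{K19}.

Which structural parameters of the constraint graph of $f$ make these algorithms
efficient?
\citet{K26} gave a positive answer for vertex cover number: if it is $k$, then
steepest ascents have at most $4^k(n-k+1)$ steps and random ascents have
$O(2^kn^2)$ steps in expectation.
The known negative answers concern much more general parameters.
Steepest ascents can be exponential at pathwidth two \citep{KV25,vM}, and all
ascents from some assignment can be exponential at bounded pathwidth
\citep{MT,MS,KVo}.
These constructions are long chains of gadgets, so they say nothing about parameters
like treedepth or vertex integrity that exclude long paths.
The closest earlier work is by \citet{CJKMV}.
They found an exponential ascent on a matching plus one vertex, but that ascent is
chosen by an adversary.
For steepest ascent at constant treedepth, their lower bound is quadratic.

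In this paper, I prove a converse to the vertex cover theorem: among robust
parameters (Definition~\ref{def:robust}), only those that bound the vertex cover
number make greedy or random uphill efficient from every initial assignment.
There are four steps.
First, I show how a constant number of central variables can run a program on many
small components (Proposition~\ref{prop:compile}).
Second, I use components of two variables to get a steepest ascent of length
$2^{\Omega(n)}$ (Theorem~\ref{thm:greedy}).
Third, I prove two high-probability lower bounds: $2^{\Omega(n^{1/4})}$ for every
impartial search with components of six variables (Theorem~\ref{thm:impartial}), and
$n^{\Omega(\log n)}$ for random uphill with components of two
(Theorem~\ref{thm:pairs}).
Fourth, I deduce the characterization (Theorem~\ref{thm:main}).
All the lower bounds use only unary and binary constraints and start from a
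designated assignment.

The third step is the main one.
Random uphill sees only the signs of gains, and in terms of signs there are only
boundedly many kinds of small component.
So it is as likely to touch the most significant bit of a counter as the least
significant one.
My construction uses the search's own coin flips to isolate a random component,
which the centre checks before allowing a permanent change.
Most attempts are rejected, yet fitness must rise during each of them.
A hierarchy of three reserves pays for these attempts, and each reserve is refilled
by progress at a higher level.

\section{Valued constraint graphs and their parameters}

Every fitness function has a unique expression $f(x)=\sum_S w(S)\prod_{i\in S}x_i$.
Its non-zero terms are the constraints of an instance of the Boolean \emph{valued
constraint satisfaction problem} (VCSP).
The instance is \emph{binary} if every constraint involves at most two variables.
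Its \emph{constraint graph} joins two variables when they share a constraint.

\begin{definition}[Robust parameter]\label{def:robust}
A graph parameter $p$ with values in $\mathbb{N}$ is \emph{robust} if there is a
non-decreasing function $h$ such that
\[ p(G-v)\le p(G)\le h(p(G-v)) \]
for every graph $G$ and vertex $v$.
\end{definition}

Vertex cover number, vertex integrity, treedepth, pathwidth, treewidth, feedback
vertex set number, degeneracy, neighbourhood diversity and clique-width are all
robust.
So is the vertex-deletion distance to any hereditary class.
Maximum degree is not.
Some condition of this kind is needed for the characterization: trees have unbounded
vertex cover number, but all their ascents have length $O(n^2)$ \citep{KCJ}.

I call an instance \emph{$(\kappa,L)$-starlike} if deleting some $\kappa$ variables,
the \emph{centre}, from its constraint graph leaves disjoint paths on exactly $L$
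vertices.
Such an instance has vertex integrity and treedepth at most $\kappa+L$.

\section{Representing programs by valued constraint graphs}

\paragraph{Cells and tapes.}
A \emph{cell} is a path of variables $v_1,\dots,v_L$ that is held, by penalties, to
the assignments $1^s0^{L-s}$.
This is the familiar domain-wall encoding \citep{Ch} of a \emph{state}
$s\in\{0,\dots,L\}$.
A flip moves the state by one.
Each instance uses either \emph{short} cells, with $L=2$ and $u=1$, or \emph{long}
cells, with $L=6$ and $u=2$.
A cell is \emph{blank} in state $0$, \emph{marked} in state $u$, and \emph{full} in
state $L$.

A \emph{form} is a constant in $\frac12\mathbb{Z}$ plus a sum of integer-valued
functions of single cell states.
Forms are affine in the cell variables, because
$\phi(s)=\phi(0)+\sum_j(\phi(j)-\phi(j-1))v_j$.

Fix a size parameter $r$.
A \emph{tape} is a set of cells, each with a positive integer weight below $2^r$.
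For a tape $Z$, the forms $\val(Z)$ and $\mrk(Z)$ give the total weight of its full
cells and of its marked cells.
The forms $\blank(Z)$ and $\odd(Z)$ count its blank cells and its cells in odd
states.
The tape is \emph{settled} if $\odd(Z)=0$.
Without an argument, $\odd$ counts over all tapes.

Tapes come in pairs, one pair for each \emph{level} $d=1,2,\dots$.
At any time one of the two is the \emph{working} tape $X_d$ and the other is the
\emph{stored} tape $Y_d$.
The \emph{base} fitness is
\begin{equation}\label{eq:base}
B=\sum_d\Lambda_d\bigl(\val(Y_d)-2^{r+1}\odd(Y_d)\bigr)-\eta\cdot\odd ,
\end{equation}
where $\eta\in\{0,\frac14\}$ and the positive integers $\Lambda_d$ are chosen below.
So a stored tape is valuable and locked, while a working tape is worth nothing and
is cheap to rewrite.

\paragraph{Programs.}
A \emph{program} is a finite flow graph whose lines are instructions of four kinds.
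\begin{itemize}
\item $\op{push}(F;G_1,\dots,G_j)$, with $j\le3$, turns on the form $F$.
It then turns on the forms $G_1,\dots,G_j$ in order.
These are \emph{gates}: each is turned on only when it is \emph{open}, meaning that
its value is positive.
Finally, it turns all these forms off in reverse order.
\item $\op{test}(\ell)$, for an integer-valued form $\ell$, has two gates
$\pm(\ell+\frac12)-H\cdot\odd$, where $H=2\max|\ell|+1$.
It turns an open one on and off, and branches accordingly.
\item $\op{swap}(d)$ exchanges the roles of the two tapes of level $d$.
\item $\op{reset}(d)$ acts as
$\op{push}(-2^{r+2}\Lambda_d\,\sigma;\ \frac12-\sigma)$, where $\sigma$ is the sum of
the states on $Y_d$.
It is the only instruction whose forms depend on a $\Lambda_d$.
\end{itemize}
I keep a copy of every line for each choice of the working tapes, so that each line
refers to definite tapes.
The \emph{active fitness} is $B$ plus the forms that are currently on.

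Gates generalize the trick of \citet{K26} in which a step in the centre is blocked
until the leaves have moved.
The condition on cycles in the next proposition is the idea of a lexicographic
ranking function from termination proofs \citep{BMS}.

\begin{proposition}\label{prop:compile}
Suppose that every cycle of a program contains a swap, and that every cycle through
$\op{reset}(d)$ contains a swap of a level above $d$.
Then there are values $\Lambda_d$ and a binary $(\kappa,L)$-starlike instance, with
$\kappa$ depending only on the number of lines and levels, that has the following
properties.
Each of its \emph{legal} assignments consists of cell states and a position in the
execution of a line, and:
\begin{enumerate}
\item[(a)] Every flip from a legal to an illegal assignment has negative gain.
\item[(b)] The gain of moving a cell is the change in active fitness.
\item[(c)] Turning on a gate has gain equal to its value.
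Swapping settled tapes has gain $\Lambda_d(\val(X_d)-\val(Y_d)-\frac12)$.
Every other forward step of the centre, called a \emph{forced} step, has positive
gain larger than that of any move on a working tape.
The only other legal flips in the centre reverse a forward step.
The centre takes five steps from one switching (of a form or of roles) to the next.
\item[(d)] A settled stored tape has no improving move outside its own reset.
\item[(e)] If $\eta=\frac14$ and no gate can take the value zero, then no flip from
a legal assignment has gain zero.
\end{enumerate}
\end{proposition}

The weights in the proof are multiples of $\frac14$.
Multiplying them by four makes them integers and changes no ascent.

\begin{proof}
\emph{Switches.}
Give each form of each line its own \emph{switch} variable, and add the product of
the switch and the form to the fitness.
Give each level a switch that selects which of its tapes contributes to
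\eqref{eq:base}.
The resulting constraints are at most binary, and they sum to the active fitness.

\emph{Tokens.}
Expand each line into \emph{stations}, one for each switching that it performs.
A station leaves that switch free and prescribes the values of all other switches.
The first station of a test leaves both gates free, and each branch has a further
station that turns its gate off.
Between any two consecutive stations, also across lines, put a \emph{corridor} that
is adjacent to both and prescribes every switch.
Give each station or corridor $a$ a \emph{token} variable $t_a$, and let
$\tau=\sum_at_a$.
The switches and tokens form the centre.
Let $e_a$ be the number of switches that violate the prescription of $a$, and consider
\[
(\tau-1)(\tau-2)+\sum_{\substack{a\ne b\\ \text{not adjacent}}}t_at_b
+\sum_at_ae_a+\sum_{\text{cells}}\sum_{j<L}(1-v_j)v_{j+1}.
\]
This is quadratic and non-negative.
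Call an assignment legal if it vanishes.
Subtracting a large enough multiple of it from the fitness gives (a).
It also supplies the only edges outside the centre, so the instance is starlike.

A flip between legal assignments is of one of three kinds.
It moves a cell by one; or it flips a free switch while a station holds the only
token; or it is one of the four flips, in either direction, along the token sets
\[ \{a\},\ \{a,c\},\ \{c\},\ \{c,b\},\ \{b\} \]
for a corridor $c$ from station $a$ to station $b$.
A corridor can be entered only when the switches match its prescription.

\emph{Heights.}
Now add a \emph{height} that depends only on the centre, so that (b) holds.
Multiples of $t_a$, of $t_at_c$, and of $t_a$ times a free switch let me choose the
height at each station before and after its switching, and at each position in a
corridor.
For a line $\lambda$, let $K_\lambda$ be one plus the sum of the maximum absolute
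values of its forms.
I require that turning on a gate leaves the height unchanged, that flipping the
switch of level $d$ in a swap lowers it by $\Lambda_d/2$, and that each forced step
of $\lambda$ raises it by at least $3K_\lambda$.
A line takes at most $40$ steps of the centre, including its exit corridor.
So this is possible if the entry heights $c_\lambda$ of the lines satisfy
\begin{equation}\label{eq:heights}
c_\mu\ge c_\lambda+\mathrm{cost}(\lambda)\quad\text{for every arc }\lambda\to\mu ,
\end{equation}
where $\mathrm{cost}(\lambda)$ is $120K_\lambda$, less $\Lambda_d/2$ if $\lambda$ is
$\op{swap}(d)$.

Let $N$ be the number of lines.
For $d=1,2,\dots$ in turn, let $K^{(d)}$ be the largest $K_\lambda$ among lines other
than resets of level at least $d$, and set $\Lambda_d=500NK^{(d)}$.
On a simple cycle whose highest swap has level $d$, every reset has level below $d$.
The cycle therefore costs at most $120NK^{(d)}-250NK^{(d)}<0$.
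Hence I can define $c_\mu$ as the largest cost of a possibly empty walk leading to
$\mu$, and this satisfies \eqref{eq:heights}.

A forced step now gains more than $2K_\lambda$, while a move on a working tape gains
less than $2K_\lambda$.
This completes (c).
Moving a stored cell to an odd state loses at least $2^{r+1}\Lambda_d$ in $B$.
Outside the reset of that tape, the other forms return less than
$2K^{(1)}\le\Lambda_d$, which gives (d).
For (e), every cell move changes $\odd$ by one, so its gain lies in
$\mathbb{Z}\pm\frac14$.
The gain of a swap lies in $\Lambda_d(\mathbb{Z}+\frac12)$, and the remaining flips
are covered by (a) and (c).
\end{proof}

Suppose that all tapes are settled.
Then a test moves no cell and branches on whether $\ell\ge0$.
A swap moves no cell and goes through exactly when $\val(X_d)>\val(Y_d)$.
A reset makes $Y_d$ blank, since the slope of its form exceeds every slope of $B$ on
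that tape.
In every instruction used below, a gate stays positive once it is on, so the centre
never steps backwards.
All forms will have size $2^{O(r)}$, so all weights will have $O(r)$ bits.

\section{Lower bound on steepest ascent}

Greedy local search can be told which cell to move first, so one level is enough.

\begin{theorem}\label{thm:greedy}
There is a constant $\kappa$ such that, for every $r\ge2$, some binary
$(\kappa,2)$-starlike instance on $4r+\kappa$ variables has a steepest ascent of
length at least $2^r$.
In each of its first $2^r$ steps, the flip of largest gain is unique.
\end{theorem}

\begin{proof}
Use $\eta=\frac14$ and one level with tapes $X$ and $Y$.
Each tape has short cells $i=0,\dots,r-1$ of weight $2^i$.
Let $F^+$ give cell $i$ of $X$ the values $0$, $r-i$, $3r-i$ in states $0,1,2$, and
let $F^-$ give it the same values in states $2,1,0$.
For an integer-valued form $T$ on $Y$, let $\op{Inc}(T)$ be the two lines
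\begin{align*}
&\op{push}\bigl(F^+;\ 8r(\val(X)-T+\tfrac12)\bigr);\\
&\op{push}\bigl(F^-;\ 8r(T-\val(X)-\mrk(X)+\tfrac12)\bigr).
\end{align*}
The program repeats $\op{Inc}(\val(Y))$; $\op{Inc}(\val(Y)+1)$; $\op{swap}(1)$.

Forced steps beat all cell moves.
An open gate gains at least $4r$, while a cell move under $F^\pm$ gains at most
$2r+\frac14$.
So cells move only while the centre waits at a closed gate.
Under $F^+$, starting to move blank cell $i$ gains $r-i-\frac14$, and completing the
move gains $2r+\frac14$.
Greedy therefore fills the blank cells one at a time, least significant first.
Under $F^-$ it empties the full cells in the same order.
All these choices are unique.

Suppose that $\val(X)=T-1<2^r-1$, and let $j$ be the least significant blank cell.
The first push fills cell $j$.
Then $\val(X)=T+2^j-1\ge T$, and its gate opens.
The gate of the second push opens exactly when cells $0,\dots,j-1$ have all become
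blank.
So $\op{Inc}(T)$ ends with $X$ settled and $\val(X)=T$.

Start with settled tapes with $\val(X)=0$ and $\val(Y)=1$.
Each round of the program adds one to both values.
This continues for $2^r-2$ rounds, each of more than two steps.
\end{proof}

\section{Lower bounds on impartial and random ascents}

A random ascent cannot be told which cell to move, so I need operations that treat
all cells of a working tape $Z$ alike.

The operation $\op{slide}(Z,a\to b)$ is a push with one gate.
Its form rises by one with each step of a cell from $a$ towards $b$, and is flat
outside this interval.
Its gate is $\frac12$ minus the number of cells in the interval that are not yet at
$b$.

The operation $\op{split}(Z)$ is also a push with one gate.
Its form is $\sum_{i\in Z}\min(|s_i-u|,u)$, where $s_i$ is the state of cell $i$.
Its gate is $\frac12$ minus the number of cells with $0<s_i<2u$.

\begin{proposition}\label{prop:ops}
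Suppose that the stored tapes are settled.
If $\eta=\frac14$, suppose also that the working tapes are settled and that $a,b,u$
are even.
Under any strict local search, a slide moves every cell of $Z$ between $a$ and $b$
(inclusive) to $b$, and a split moves every marked cell of $Z$ to $0$ or $2u$.
No other cell moves.
Under an impartial search, the outcomes of a split are independent fair coins.
\end{proposition}

\begin{proof}
A slope of one exceeds $\eta$, so the cells on the slope can move up it and only up
it.
On the flat parts, a move gains $0$ if $\eta=0$, and a move from an even state gains
$-\frac14$ otherwise.
The gate opens exactly when all moving cells have arrived.
It lowers only unoccupied states, so nothing moves afterwards.

In a split, the two moves of a marked cell both gain $1-\eta$, and the first move
decides the outcome.
Given the history and the cell that moves next, an impartial search makes each with
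probability $\frac12$.
So the search only chooses the order in which independent coins are revealed.
\end{proof}

I write $\op{mark}$, $\op{unmark}$, $\op{fill}$ and $\op{wipe}$ for the slides
$0\to u$, $u\to0$, $u\to L$ and $L\to0$.

Both lower bounds use the same outline with four levels.
Let $r=2^J$ be large.
The tapes of levels $1$ and $2$ have $r^2$ cells each, and those of level $3$ have
$m=2^{15}r^4$ cells each, all of weight one.
The tapes of level $4$ have cells $i=0,\dots,r-1$ of weight $2^i$.
Thus $n=\Theta(r^4)$.
The search starts at the first line of $\op{Main}$ with all cells blank, and all
subroutines are written out in line.

\begin{center}
\begin{tabular}{ll}
$\op{Main}$: & \textbf{repeat} $\op{Round}$\\[3pt]
$\op{Round}$: & $\op{wipe}(X_4)$\\
 & \textbf{while} $\val(X_4)\le\val(Y_4)$ \textbf{do} $\{\op{Grow}_4;\ \op{Tick}\}$\\
 & $\op{swap}(4)$; $\op{Clear}(3)$\\[3pt]
$\op{Tick}$: & \textbf{while} $\val(X_3)\le\val(Y_3)$ \textbf{do}
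   $\{\op{Grow}_3;\ \op{Pay}\}$\\
 & $\op{swap}(3)$; $\op{Clear}(2)$; $\op{Clear}(1)$\\[3pt]
$\op{Pay}$: & $\op{Step}(1)$\\
 & \textbf{if} $\blank(Y_1)\le5r/4$ \textbf{then}
   $\{\op{Step}(2);\ \op{Clear}(1)\}$\\[3pt]
$\op{Step}(d)$: & $\op{Roll}(d)$; $\op{swap}(d)$; $\op{Roll}(d)$\\
$\op{Roll}(d)$: & $\op{mark}(X_d)$; $\op{split}(X_d)$; $\op{fill}(X_d)$\\
$\op{Clear}(d)$: & $\op{wipe}(X_d)$; $\op{reset}(d)$
\end{tabular}
\end{center}

Levels $1$ and $2$ spend half of their remaining cells at a time, and together they
last for $J^2$ calls of $\op{Pay}$.
That is long enough to isolate a small batch of cells on level $3$.
Level $3$ therefore lasts for $\Omega(r^3)$ calls of $\op{Tick}$, which is long enough
to write the next value of the counter on level $4$ by trial and error.
The two theorems differ in their cells and in $\op{Grow}_3$ and $\op{Grow}_4$.

The first isolates cells by repeated coin flipping, as in leader election \citep{Pr}.
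The view of identical random components steered by one common signal comes from
population control \citep{CFO}.

\begin{theorem}\label{thm:impartial}
There is a constant $\kappa$ such that, for infinitely many $n$, some binary
$(\kappa,6)$-starlike instance on $n$ variables has an initial assignment from which
every impartial strict local search takes $2^{\Omega(n^{1/4})}$ steps with
probability $1-2^{-\Omega(n^{1/4})}$.
No assignment on any ascent from it has a flip of gain zero.
\end{theorem}

\begin{proof}
Use long cells and $\eta=\frac14$.
Let $\op{halve}(Z)$ be $\op{split}(Z)$ followed by $\op{slide}(Z,4\to2)$.
It makes each marked cell blank with probability $\frac12$ and otherwise leaves it
marked.
Write $D=\val(Y_4)+1-\val(X_4)$, and define:

\begin{center}
\begin{tabular}{ll}
$\op{Grow}_3$: & $\op{mark}(X_3)$\\
 & \textbf{while} $\mrk(X_3)>r$ \textbf{do} $\{\op{halve}(X_3);\ \op{Pay}\}$\\
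 & $\op{fill}(X_3)$\\[3pt]
$\op{Grow}_4$: & $\op{mark}(X_4)$\\
 & \textbf{while} $X_4$ has two or more marked cells \textbf{do}
   $\{\op{halve}(X_4);\ \op{Tick}\}$\\
 & \textbf{if} $\mrk(X_4)\le D<2\mrk(X_4)$ \textbf{then} $\op{fill}(X_4)$
   \textbf{else} $\op{unmark}(X_4)$
\end{tabular}
\end{center}

Every path through the body of a loop contains a swap.
Every reset is reached only by straight-line code from a swap of a higher level.
So Proposition~\ref{prop:compile} applies, with $\kappa$ independent of $r$.
All gates take values in $\mathbb{Z}+\frac12$, so part (e) gives the last sentence of
the theorem.
All tapes are settled between instructions, so the search executes the program until
it meets a swap with $\val(X_d)\le\val(Y_d)$.
By Proposition~\ref{prop:ops}, the coins of all splits may be regarded as drawn in
advance.

\medskip\noindent\textbf{Claim 1.}
\emph{Suppose that levels $1$ and $2$ are blank.
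Except with probability $e^{-\Omega(r)}$, each of the first $J^2$ calls of $\op{Pay}$
made before the next $\op{swap}(3)$ returns.}

After $j\le J$ rolls of an initially blank tape, its number of blank cells is
binomial with mean $r^22^{-j}\ge r$.
By the Chernoff bound, it is within a factor $1\pm\frac14$ of its mean except with
probability $2e^{-r/48}$.
Assume this for all $O(J^2)$ rolls in question.
Each $\op{Step}(d)$ rolls both tapes once.
At the swap of the $j$th step since level $d$ was blank,
\[
\blank(X_d)\le\tfrac54r^22^{-j}<\tfrac34r^22^{-(j-1)}\le\blank(Y_d),
\]
so the swap goes through.
After the $j$th step on level $1$, $\blank(Y_1)$ is at least $3r/2$ if $j<J$, and at
most $5r/4$ if $j=J$.
So level $1$ is cleared after every $J$ steps, and level $2$ takes at most $J$ steps.

\medskip\noindent\textbf{Claim 2.}
\emph{Suppose that $\op{Tick}$ is called with levels $1$ and $2$ blank, with
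$0\le\val(Y_3)-\val(X_3)\le r$, and with $\val(Y_3)+r\le m$.
Except with probability $\delta=e^{-\Omega(r)}$, it returns, restores the first two
conditions, and raises $\val(Y_3)$ by at most $r$.}

Each $\op{Grow}_3$ starts with $\val(X_3)\le\val(Y_3)$, so it marks at least $r$
cells.
Halving $q>r$ marked cells leaves between $q/4$ and $3q/4$ of them, except with
probability $2e^{-r/8}$.
As long as this holds, $\op{Grow}_3$ halves $O(J)$ times and fills between $r/4$ and
$r$ cells.
So the loop of $\op{Tick}$ ends after at most five passes, with
\begin{equation}\label{eq:tick}
\val(Y_3)<\val(X_3)\le\val(Y_3)+r .
\end{equation}
It has made $O(J)\le J^2$ calls of $\op{Pay}$, which are covered by Claim~1.
By \eqref{eq:tick} the swap goes through, and the claim follows.

\medskip\noindent\textbf{Claim 3.}
\emph{Suppose that $\op{Round}$ is called with levels $1$ to $3$ blank and
$\val(Y_4)<2^r-1$.
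Except with probability $\varepsilon=O(r^3\delta)+e^{-\Omega(r)}$, it returns with
levels $1$ to $3$ blank and with $\val(Y_4)$ raised by exactly one.}

Let $T=\val(Y_4)+1$.
The test in $\op{Grow}_4$ passes only if the single marked cell is the cell $i^*$
with $2^{i^*}\le D<2^{i^*+1}$.
By induction, the full cells of $X_4$ are the leading one-bits of $T$, and $i^*$ is
its next one-bit.
In particular, $i^*$ is blank when $\op{Grow}_4$ starts.
After at most $r$ successful calls, $\val(X_4)=T$ and the loop of $\op{Round}$ ends.

Given that a halving of $q\ge2$ marked cells leaves at most one, it leaves exactly
one with probability $q/(q+1)\ge\frac23$.
By symmetry, a sole survivor is uniform among the cells first marked.
So, whatever happened before, a call of $\op{Grow}_4$ succeeds with probability at
least $2/(3r)$.
I will use only the weaker bound $2^{-11}/r$.
By the Chernoff bound, $2^{13}r^2$ calls suffice except with probability $e^{-r}$.

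A call halves more than $2r$ times with probability at most $r4^{-r}$.
Outside these events, the round calls $\op{Tick}$ at most $3\cdot2^{13}r^3$ times.
Each call raises $\val(Y_3)$ by at most $r$, so $\val(Y_3)+r\le m$ throughout, and
Claim~2 applies to each call in turn.
A union bound proves the claim.

\medskip
Let $R=\min(2^r-1,\lfloor\varepsilon^{-1/2}\rfloor)$.
By Claim~3, the search completes $R$ rounds with probability at least
$1-\sqrt\varepsilon$.
Here $\varepsilon=e^{-\Omega(r)}$ and $r=\Theta(n^{1/4})$.
\end{proof}

For the characterization I need short cells, and these have no spare state for
$\op{halve}$.
Instead, I let marked cells become blank one by one, in a race against the centre.
This is less reliable, but still gives a superpolynomial bound.

\begin{theorem}\label{thm:pairs}
There is a constant $\kappa$ such that, for infinitely many $n$, some binary
$(\kappa,2)$-starlike instance on $n$ variables has an initial assignment from which
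random uphill local search takes $n^{\Omega(\log n)}$ steps with probability
$1-n^{-\Omega(\log n)}$.
\end{theorem}

\begin{proof}
Use the same outline with short cells and $\eta=0$.
With $D$ as before, define
\begin{align*}
\op{Grow}_3:&\quad\op{mark}(X_3);\ \op{push}(\blank(X_3);G_0);\ \op{fill}(X_3),\\
\op{Grow}_4:&\quad\op{mark}(X_4);\ \op{push}(\blank(X_4);G_1,G_2,G_3),
\end{align*}
with the gates
\begin{align*}
G_0&=\val(Y_3)+r-\val(X_3)-\mrk(X_3)+\tfrac12,\\
G_1&=D-\mrk(X_4)+\tfrac12,\\
G_2&=2^{r+2}(1-\odd(X_4))+2\mrk(X_4)-D-\tfrac12,\\
G_3&=\tfrac12-\odd(X_4).
\end{align*}
Proposition~\ref{prop:compile} applies again.
Both subroutines end without marked cells, so all tapes are settled at every test,
swap and reset.
Claim~1 holds unchanged.
I now prove Claim~2 with $\delta=e^{-\Omega(J^2)}$, and then Claim~3.

\medskip\noindent\emph{Claim 2.}
The forms $\blank(X_3)$ and $G_0$ give a cell of $X_3$ the same value whether it is
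marked or full, and a higher value when it is blank.
So during the push, the improving cell moves are exactly those that make a marked
cell blank.
These moves increase $G_0$.
The gate first opens when $\val(Y_3)+r-\val(X_3)\ge r$ marked cells remain.
Hence $\op{Grow}_3$ ends with $\val(X_3)\le\val(Y_3)+r$.

From the moment the gate opens, the centre needs at most $15$ steps to turn off
$\blank(X_3)$, and it always has exactly one improving flip.
If $q$ cells are marked when such a flip becomes available, then the number still
marked when it is made is uniform on $\{0,\dots,q\}$.
This is at least $q/2$ with probability at least $\frac12$.
So, whatever happened before, $\op{Grow}_3$ fills at least $2^{-15}r$ cells with
probability at least $2^{-15}$.
The loop of $\op{Tick}$ reaches \eqref{eq:tick} after at most $2^{15}+1$ such calls.
The probability that it needs more than $J^2$ passes is therefore
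$e^{-\Omega(J^2)}$.
Each pass calls $\op{Pay}$ once, so Claim~1 completes Claim~2.

\medskip\noindent\emph{Claim 3.}
The form $G_1$ also gives marked and full cells of $X_4$ the same value.
So until $G_2$ is turned on, the improving cell moves in the push are exactly those
that make a marked cell blank.
Once $G_1$ is on, $\mrk(X_4)\le D$.
Since $1\le D\le2^r$, the gate $G_2$ is open exactly when no cell is marked, or when
one cell is marked and $2\mrk(X_4)>D$.
So when $G_2$ is turned on, the only cell that can still be marked is $i^*$.

With $G_2$ on, a cell of $X_4$ of weight $w$ has the values $1$, $w-2^{r+2}$, $0$ in
states $0,1,2$.
Blank and full cells therefore stay put.
If $i^*$ is marked, it becomes blank or full with equal probability, and $G_2$ stays
positive.
The gate $G_3$ waits for this move.
After it, no cell has an improving move while the forms are turned off in reverse
order.
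Thus $\op{Grow}_4$ either fills $i^*$ or changes nothing.

While two or more cells are marked, $G_2$ is closed and they become blank in
uniformly random order.
So $i^*$ is the last one marked with probability at least $1/r$.
The centre then needs at most ten steps to turn on $G_2$, and each competes only with
the move of $i^*$.
Hence $\op{Grow}_4$ succeeds with probability at least $2^{-11}/r$.
This is the bound used for Claim~3 above.
There is now only one $\op{Tick}$ per attempt, so the rest of that proof applies.

\medskip
We get $\varepsilon=e^{-\Omega(J^2)}$ with $J=\Theta(\log n)$, and the theorem follows
as before.
\end{proof}

\section{Characterizing the efficient robust parameters}

\begin{theorem}\label{thm:main}
For a robust graph parameter $p$, the following are equivalent.
\begin{enumerate}
\item[(1)] The vertex cover number of every graph $G$ is bounded by a function of
$p(G)$.
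\item[(2)] For each $k$, some polynomial in $n$ bounds the length of every steepest
ascent in every binary Boolean VCSP whose constraint graph has $p\le k$.
\item[(3)] For each $k$, some polynomial in $n$ bounds the expected length of the
random ascent from every initial assignment in every such VCSP.
\end{enumerate}
When they hold, the lengths in (2) and (3) are at most $g(k)\cdot n$ and
$g(k)\cdot n^2$ for some function $g$, even with constraints of any arity.
\end{theorem}

\begin{proof}
Statement (1) implies (2), (3) and the last sentence by the bounds of \citet{K26}
quoted in the introduction, which hold for constraints of any arity.

Suppose that (1) fails.
Then for some $k$, the class $\mathcal{G}$ of graphs with $p\le k$ has unbounded
vertex cover number, and so contains arbitrarily large matchings.
It is closed under induced subgraphs.
A standard Ramsey argument shows that $\mathcal{G}$ contains all disjoint unions of
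edges, or all complete graphs, or all balanced complete bipartite graphs.

To recall it, take a large matching with edges $a_ib_i$, and colour each pair $i<j$
by the pattern of edges between $\{a_i,b_i\}$ and $\{a_j,b_j\}$.
Pass to $2q$ indices on which the colour is constant.
If the pattern is empty, we have an induced matching.
If it contains $a_ia_j$ or $b_ib_j$, we have a clique on $2q$ vertices.
Otherwise the $a$'s from one half of the indices and the $b$'s from the other half
induce $K_{q,q}$.
One of these outcomes occurs for arbitrarily large $q$.

By robustness, any graph obtained by adding a constant number $\kappa$ of vertices to
a member of $\mathcal{G}$ has $p\le k'$, for a constant $k'$.
If $\mathcal{G}$ contains all disjoint unions of edges, then the instances of
Theorems~\ref{thm:greedy} and~\ref{thm:pairs} have $p\le k'$.
They refute (2) and (3).

In the other two cases, take the instances of Theorems~\ref{thm:greedy}
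and~\ref{thm:impartial} with integer weights.
Outside the centre they consist of paths with an even number of vertices, so this
part can be completed to a complete graph or to a balanced complete bipartite graph.
Multiply all weights by $2n$, and put a constraint of weight one on each missing
edge.
The new instances have $p\le k'$.
The new constraints change each gain by less than $n$, so they preserve the sign of
every non-zero gain and the order of any two distinct gains.
The first $2^r$ steps of the steepest ascent in Theorem~\ref{thm:greedy} are
therefore unchanged.
So is the distribution of the random ascent in Theorem~\ref{thm:impartial}.
Again (2) and (3) both fail.
\end{proof}

\section{Conclusion}

Theorem~\ref{thm:main} settles which robust parameters make greedy or random uphill
local search efficient in the worst case.
The two algorithms have the same boundary, and it is vertex cover number.
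There is also no intermediate regime in which the degree of the polynomial has to
grow with the parameter.

Three questions remain.
First, my centres are large constants, and I have not tried to find the smallest.
Second, Theorem~\ref{thm:pairs} relies on the search rejecting flips of gain zero,
whereas Theorems~\ref{thm:greedy} and~\ref{thm:impartial} do not.
I do not know whether random ascents on $(\kappa,2)$-starlike instances can be
exponential, or whether they are polynomial when there are no such flips.
Third, I have not shown that all ascents in these instances are long, and
\citet{CJKMV} conjecture that short ones always exist at constant treedepth.
Theorem~\ref{thm:impartial} shows that a strict local search that reliably finds
short ascents there cannot be impartial.

\end{document}
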